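\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\Bet}{Beta}
\DeclareMathOperator{\Dir}{Dirichlet}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\title{What does a reference device reveal?\\[3pt]
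\large A short proof of the limits on learning from random circuit sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a noisy random circuit can be modeled as a mixture of $k$ random
distributions, whose weights are the probabilities of different errors. Manole,
Mark, Gong, Ye, Polyanskiy and Choi determined how accurately these weights can
be learned when a reference device supplies $m$ samples from each component. We
give a short, self-contained proof of both of their theorems, for labeled and
for unlabeled weights. The main step splits each component exactly into two
parts, one of which is independent of the reference data. The divergence bound
for labeled weights then reduces to a symmetry and a second moment. The matching
upper bound follows from one moment generating function and a projection onto
the simplex. In place of the four growth conditions of the original theorems, we
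assume only that the sample size is at most the Hilbert space dimension.
\end{abstract}

\section{Introduction}

Random circuit sampling (RCS) is widely used to measure the fidelity of quantum
processors~\cite{boixo,arute}. The same bitstrings also carry information about
individual errors, since each error pattern has its own output distribution. In
a deep circuit these distributions are modeled as independent uniform points of
the probability simplex, and the device samples from a mixture of
them~\cite{rinott}.

Manole \emph{et al.}~\cite{manole} studied the estimation of the mixture weights
when the components are known only through samples from a reference device.
Their main theorem gives the minimax risk as a function of the dimension $d$,
the number of components $k$, the number of RCS samples $n$, and the number of
reference samples $m$. A second theorem gives the risk for the unordered
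collection of weights, which can be learned even when $m=0$.

The rates are simple, but their derivation is long. The lower bounds compare
the Dirichlet model with an exponential one in total variation, truncate the
exponentials, and expand a $\chi^2$-divergence in Charlier polynomials of $k+1$
variables. A separate argument treats $m\ge d$. The upper bounds use several
rounds of sub-Weibull concentration, and cumulant estimators built from Bell
polynomials.

Here we prove both theorems without these tools. Our proof uses only textbook
facts and no result of Ref.~\cite{manole}. It holds for all $k\ge2$, all $m$ and
all $n\le d$. It therefore also covers ranges excluded in Ref.~\cite{manole},
such as $k>d$, or $m<d<km$, and it identifies the logarithmic factor at the
transition between few and many errors.

\section{Overview}

Let $\pi_i$ be the $i$th component, and let $V_{ij}$ count the occurrences of
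string $j$ in its reference sample. Given these counts, $\pi_i$ is proportional
to a vector of independent $\Gam(1+V_{ij})$ variables. We write each of them as
a sum,
\[
  \pi_{ij}\ \propto\ A_{ij}+B_{ij},
  \qquad A_{ij}\sim\Gam(1),\quad B_{ij}\sim\Gam(V_{ij}).
\]
The matrix $A$ is independent of the reference data. For $m<d$, the matrix $B$
is sparse, and its entries have mean and second moment of order $m/d$.

The weight vector $c$ now enters the data twice, through $\sum_ic_iA_i$ and
through $\sum_ic_iB_i$. The law of the first sum does not change when $c$ is
permuted. To compare two permutations of $c$, we may thus give them the
\emph{same} first sum and then reveal $A$ and $B$. What remains is a comparison
of Poisson variables with known means, whose divergence is of order
$(nm/d)\|c-c'\|^2$. This yields the lower bound for labeled weights. For
unlabeled weights we must change the first sum as well. Its counts have a
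rational generating function, and Parseval's identity bounds the cost.

For the upper bound, we count how many RCS samples land in the \emph{set} of
strings seen in the $i$th reference sample. This count is binomial, and its
success probability is an average of independent Beta variables, so a Chernoff
bound applies directly.

\medskip\noindent\textbf{Related Work.}
The mixture model is due to Rinott, Shoham and Kalai~\cite{rinott}. The only
earlier proof of the rates that we know of is that of Ref.~\cite{manole}, and we
keep several of its ideas: Poisson counts with unnormalized intensities, hard
instances that are permutations of a vector with two large entries, and weights
given by the roots of two polynomials that differ by a constant. The last
device, and the recovery of weights from moments through polynomial roots, build
on Ref.~\cite{hundrieser}. Moments of bitstring data were used for noise
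learning in Ref.~\cite{shaw}.

Our other ingredients also have precedents. The gamma representation of the
Dirichlet law and its conjugacy are classical~\cite{ferguson}, as is the
resulting split of a posterior into a prior part and a data part~\cite{ghosal}.
Our contribution is to use this split to separate the labeled information from
the unlabeled information. Counting hits of a set learned from simulated samples
is the method of Gerber, Han and Polyanskiy~\cite{gerber} for likelihood-free
testing. The shape of the rate in Theorem~\ref{thm:labeled} is familiar from
$\ell_1$ balls and convex aggregation~\cite{donoho,tsybakov03}, where least
squares over the simplex is known to be optimal~\cite{lecue,bellec}. Generating
functions are used to bound statistical distances in
Refs.~\cite{zacharovas,psw}, the former by a Parseval identity. The root
perturbation bound that we reprove is Ostrowski's~\cite{ostrowski}.

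\section{Learning from bitstrings}

\subsection{The mixture model}

We identify bitstrings with $[d]=\{1,\dots,d\}$ and write $\Delta_k$ for the
probability simplex in $\mathbb{R}^k$. Throughout, $d,k\ge2$, $n\ge1$ and
$m\in\{0,1,\dots,\infty\}$. We work under the Porter--Thomas assumption.
\begin{itemize}
\item[\textbf{(PT)}] The rows $\pi_1,\dots,\pi_k$ of $\Pi=(\pi_{ij})$ are
independent and uniform on $\Delta_d$.
\end{itemize}
For an unknown $c\in\Delta_k$, we observe samples that are independent given
$\Pi$:
\begin{equation}\label{eq:model}
  Z_1,\dots,Z_n\sim p:=\sum_{i=1}^kc_i\pi_i,
  \qquad W_{i1},\dots,W_{im}\sim\pi_i\quad(i\in[k]).
\end{equation}
We write $W_i$ for the $i$th reference sample. The case $m=\infty$ means that
$W_i=\pi_i$ is observed. With $\|\cdot\|$ the Euclidean norm, let $\dist(c,c')$
be the least value of $\|c''-c'\|$ over permutations $c''$ of $c$. The labeled
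and unlabeled minimax risks are
\[
  \M=\inf_{\hat c}\sup_{c\in\Delta_k}\E_c\|\hat c-c\|,
  \qquad
  \M_<=\inf_{\hat c}\sup_{c\in\Delta_k}\E_c\dist(\hat c,c),
\]
where the expectations include the randomness of $\Pi$. Clearly
$\M_<\le\M\le\sqrt2$.

\subsection{Estimators}

\noindent\emph{With side information.}
For $m\ge1$, put $m_0=\min\{m,\lfloor d/2\rfloor\}$. Let $S_i$ be the set
$\{W_{i1},\dots,W_{im_0}\}$, and let $T_i=\#\{\ell:Z_\ell\in S_i\}$. If
$m=\infty$, we draw these $m_0$ samples from $\pi_i$ ourselves. Define
\begin{equation}\label{eq:hit}
  g_i=\frac{m_0(d-|S_i|)}{d(d+m_0)},\qquad
  \tilde c_i=\frac1{g_i}\Big(\frac{T_i}{n}-\frac{|S_i|}{d}\Big),\qquad
  \hat c^{\rm hit}=\argmin_{x\in\Delta_k}\|x-\tilde c\|.
\end{equation}
This variant of the collision estimator of Ref.~\cite{manole} has no tuning
parameter.

\medskip\noindent\emph{Without side information.}
For $r\le k\le n$, let $U_r$ be the fraction of $r$-element subsets of $[n]$ on
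which $\ell\mapsto Z_\ell$ is constant. Let
$h_r(x)=\sum_{\alpha_1+\dots+\alpha_k=r}\prod_ix_i^{\alpha_i}$ be the complete
symmetric polynomial of degree $r$. Define
\begin{equation}\label{eq:mom}
  \hat h_r=\frac{d^{r-1}}{r!}\,U_r,\qquad
  \hat c^{\rm mom}\in\argmin_{x\in\Delta_k}\ \max_{1\le r\le k}|h_r(x)-\hat h_r|.
\end{equation}

\subsection{Sample complexity}

The rates are expressed through the quantities
\[
  \rho=\min\{m/d,1\},\qquad \nu=\max\{1,n\rho\},\qquad
  L=\log\big(e+k/\sqrt\nu\big),\qquad
  \nu_<=\max\{\nu,\,nd^{1/k-1}\}.
\]
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal, except for the
dependence shown in a subscript.

\begin{theorem}\label{thm:labeled}
Under \textup{\textbf{(PT)}}, for all $n\le d$,
\[
  \M\asymp\psi:=\min\Big\{\Big(\frac k\nu\Big)^{1/2},\
  \Big(\frac L\nu\Big)^{1/4},\ 1\Big\}.
\]
\end{theorem}

The next corollary contains Theorem~1 of Ref.~\cite{manole}. Its hypotheses
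follow from parts (i) and (iii) of condition \textbf{(S)} there, and the other
two parts are not needed.

\begin{corollary}\label{cor:original}
Assume \textup{\textbf{(PT)}} and $n\le d$. Let $\gamma>0$, and suppose that
$k\le\sqrt{n\rho}$ or $k>(\sqrt{n\rho})^{1+\gamma}$. Then
\[
  \M\asymp_\gamma\min\Big\{\Big(\frac k{n\rho}\Big)^{1/2},\
  \Big(\frac{\log k}{n\rho}\Big)^{1/4},\ 1\Big\}.
\]
\end{corollary}

\begin{theorem}\label{thm:unlabeled}
Under \textup{\textbf{(PT)}}, for all $n\le d$, we have
$\M_<\asymp_k\nu_<^{-1/2}$. Equivalently,
\[
  \M_<\asymp_k\min\Big\{1,\sqrt{n_*/n}\Big\},\qquad
  n_*=\begin{cases}
  d^{1-1/k},&m<d^{1/k},\\
  d/m,&d^{1/k}\le m<d,\\
  1,&m\ge d.
  \end{cases}
\]
\end{theorem}

This contains Theorem~2 of Ref.~\cite{manole}. The minimum with $1$ is not
displayed there, but must be understood because the risk is bounded. Complete
proofs are in the appendices.

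\section{Outlook}

The split $A+B$ accounts for the two sources of information in RCS data. The
part $B$ is tied to the reference samples and is worth $n\rho$ observations. The
part $A$ carries no labels and, in the worst case, is worth $nd^{1/k-1}$
observations. The two are equal at $m=d^{1/k}$, which is the transition in
Theorem~\ref{thm:unlabeled}. We have not treated $n>d$ or noisy reference
devices. The latter would need a substitute for exact conjugacy.

\begin{thebibliography}{99}\small
\bibitem{boixo} S.~Boixo \emph{et al.}, Characterizing quantum supremacy in
near-term devices, Nat. Phys. \textbf{14}, 595 (2018).
\bibitem{arute} F.~Arute \emph{et al.}, Quantum supremacy using a programmable
superconducting processor, Nature \textbf{574}, 505 (2019).
\bibitem{rinott} Y.~Rinott, T.~Shoham and G.~Kalai, Statistical aspects of the
quantum supremacy demonstration, Statist. Sci. \textbf{37}, 322 (2022).
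\bibitem{manole} T.~Manole, D.~K.~Mark, W.~Gong, B.~Ye, Y.~Polyanskiy and
S.~Choi, How much can we learn from quantum random circuit sampling?,
arXiv:2510.09919 (2025).
\bibitem{hundrieser} S.~Hundrieser, T.~Manole, D.~Litskevich and A.~Munk, Local
Poisson deconvolution for discrete signals, arXiv:2508.00824 (2025).
\bibitem{shaw} A.~L.~Shaw \emph{et al.}, Universal fluctuations and noise
learning from Hilbert-space ergodicity, arXiv:2403.11971 (2024).
\bibitem{ferguson} T.~S.~Ferguson, A Bayesian analysis of some nonparametric
problems, Ann. Statist. \textbf{1}, 209 (1973).
\bibitem{ghosal} S.~Ghosal and A.~van der Vaart, \emph{Fundamentals of
Nonparametric Bayesian Inference} (Cambridge University Press, 2017).
\bibitem{gerber} P.~R.~Gerber, Y.~Han and Y.~Polyanskiy, Minimax optimal testing
by classification, Proc. Mach. Learn. Res. \textbf{195}, 5395 (2023).
\bibitem{donoho} D.~L.~Donoho and I.~M.~Johnstone, Minimax risk over
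$\ell_p$-balls for $\ell_q$-error, Probab. Theory Related Fields \textbf{99},
277 (1994).
\bibitem{tsybakov03} A.~B.~Tsybakov, Optimal rates of aggregation, in
\emph{Learning Theory and Kernel Machines} (Springer, 2003), p.~303.
\bibitem{lecue} G.~Lecu\'e, Empirical risk minimization is optimal for the
convex aggregation problem, arXiv:1312.4349 (2013).
\bibitem{bellec} P.~C.~Bellec, Localized Gaussian width of $M$-convex hulls with
applications to Lasso and convex aggregation, arXiv:1705.10696 (2017).
\bibitem{zacharovas} V.~Zacharovas and H.-K.~Hwang, A Charlier--Parseval
approach to Poisson approximation and its applications, arXiv:0810.4756 (2008).
\bibitem{psw} Y.~Polyanskiy, A.~T.~Suresh and Y.~Wu, Sample complexity of
population recovery, arXiv:1702.05574 (2017).
\bibitem{ostrowski} A.~Ostrowski, Recherches sur la m\'ethode de Graeffe et les
z\'eros des polynomes et des s\'eries de Laurent, Acta Math. \textbf{72}, 99
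(1940).
\bibitem{tsybakov09} A.~B.~Tsybakov, \emph{Introduction to Nonparametric
Estimation} (Springer, 2009).
\end{thebibliography}

\appendix
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Notation and Standard Facts}

We write $\Gam(\alpha)$ for the gamma law with shape $\alpha$ and scale $1$, and
$\Gam(0)$ for the point mass at $0$. If $X_j\sim\Gam(\alpha_j)$ are independent,
then $G=\sum_jX_j\sim\Gam(\sum_j\alpha_j)$ is independent of
$X/G\sim\Dir(\alpha)$. A uniform point of $\Delta_d$, given samples from it with
counts $V_1,\dots,V_d$, has law $\Dir(1+V_1,\dots,1+V_d)$~\cite{ferguson}.

We use data processing, additivity of $\KL$ over products, $\KL\le\chi^2$, and
Pinsker's inequality $\TV\le\sqrt{\KL/2}$, as well as the following two
bounds~\cite[Ch.~2]{tsybakov09}.
\begin{itemize}
\item \emph{Le Cam.} If the loss is a pseudometric $\ell$, then every estimator
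has risk at least $\frac12\ell(c,c')(1-\TV(P_c,P_{c'}))$ at $c$ or at $c'$.
\item \emph{Fano.} If $q$ equally likely hypotheses have pairwise $\KL$
divergences at most $I$, then every test errs with probability at least
$1-(I+\log2)/\log q$.
\end{itemize}
Our lower bounds allow randomized estimators. Our own estimators use randomness
only when $m=\infty$, and averaging it out does not increase the Euclidean risk.

\section{An Auxiliary Statistical Model}\label{app:model}

Revealing $\Pi$ can only lower the risks, and the claimed rates are constant for
$m\ge d$. In this appendix and the next, we may therefore assume that $m<d$ or
$m=\infty$.

\begin{lemma}[Splitting]\label{lem:split}
The pair $(\Pi,W)$ can be realized together with nonnegative $k\times d$
matrices $A$, $B$ and $X=A+B$, whose rows satisfy the following.
\begin{enumerate}
\item[(a)] The triples $(A_i,B_i,W_i)$ are i.i.d., and $A$ is independent of
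$(B,W)$.
\item[(b)] $X_i=G_i\pi_i$, where the $G_i$ are i.i.d.\ $\Gam(D)$ for some
$D\ge d$, independent of $(\Pi,W)$.
\item[(c)] $\E B_{ij}=\rho$, $\E B_{ij}^2\le4\rho$ and
$\E[(X_{1j}+X_{2j})^{-1}]\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=\infty$, take $A=0$, let $B$ have i.i.d.\ $\Gam(1)$ entries, and let
$W_i=\pi_i$ be the normalized row $B_i$. Here $D=d$.

For $m<d$, draw $W$ from its marginal law and let $V_{ij}=\#\{r:W_{ir}=j\}$.
Given $W$, draw all $A_{ij}\sim\Gam(1)$ and $B_{ij}\sim\Gam(V_{ij})$
independently. Put $G_i=\sum_jX_{ij}$ and $\pi_i=X_i/G_i$. Given $W$, the vector
$\pi_i$ has the correct posterior law, and $G_i\sim\Gam(d+m)$ is independent of
it. This proves (a) and (b), with $D=d+m$. Next, $\E B_{ij}=\E V_{ij}=\rho$ and
\[
  \E B_{ij}^2=\E[V_{ij}(V_{ij}-1)]+2\,\E V_{ij}
  =\frac{2m(m-1)}{d(d+1)}+2\rho\le4\rho.
\]
In both cases $X_{1j}+X_{2j}$ is at least a $\Gam(2)$ variable, whose reciprocal
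has mean $1$.
\end{proof}

Put $\lambda=2n/D\le2n/d\le2$. For $a,b\in\Delta_k$, let $P_{a,b}$ be the law of
$(Y,W)$, where given $(A,B,W)$ the counts
\begin{equation}\label{eq:aux}
  Y_j\sim\Poi\Big(\lambda\sum_{i=1}^k(a_iA_{ij}+b_iB_{ij})\Big),\qquad j\in[d],
\end{equation}
are independent. Let $\R$ and $\R_<$ be the labeled and unlabeled minimax risks
for the family $P_c:=P_{c,c}$. The next lemma shows that it suffices to bound
these from below.

\begin{lemma}\label{lem:reduce}
We have $\R\lesssim\M$ and $\R_<\lesssim\M_<$.
\end{lemma}

\begin{proof}
Put $H=\sum_ic_iG_i$ and $c_i^*=c_iG_i/H$. Under $P_c$, the vector of means in
\eqref{eq:aux} is $\lambda H\sum_ic_i^*\pi_i$. The total $K=\sum_jY_j$ is
conditionally $\Poi(\lambda H)$, so $(G,K)$ is independent of $(\Pi,W)$. List
the $K$ counted strings in random order. Given $(G,K)$, this list and $W$ follow
model~\eqref{eq:model} exactly, with sample size $K$ and weights $c^*$. Moreover,
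\[
  \E\|c^*-c\|\le\E\Big[\Big|1-\frac HD\Big|
  +\sum_ic_i\Big|\frac{G_i}D-1\Big|\Big]\le\frac2{\sqrt D}\le\frac2{\sqrt n}.
\]
Also $\E K=2n$ and $\Var K\le2n+\lambda^2D\le6n$, so $\Prob(K<n)\le6/n$. Given an
estimator for model~\eqref{eq:model}, apply it to $W$ and the first $n$ strings,
and output a fixed point of $\Delta_k$ if $K<n$. This shows that
$\R\le\M+11/\sqrt n$ and $\R_<\le\M_<+11/\sqrt n$.

It remains to see that $\M\ge\M_<\gtrsim1/\sqrt n$. The data in \eqref{eq:model}
can be simulated, without knowing $c$, from $n$ i.i.d.\ labels with law $c$.
Take $c=(\frac12,\frac12,0,\dots,0)$ and $c'=(\frac12+t,\frac12-t,0,\dots,0)$
with $t=1/(3\sqrt n)$. The $\KL$ divergence is at most
$n\chi^2(c'\|c)=4nt^2\le\frac12$, while $\dist(c,c')=\sqrt2\,t$. Now apply the
bounds of Pinsker and Le Cam.
\end{proof}

\section{Proofs of Lower Bounds}

\subsection{Preliminaries}

\begin{lemma}\label{lem:kl}
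The law $P_{a,b}$ is unchanged when $a$ is permuted. If $a,b,b'\in\Delta_k$ and
$a_1,a_2,b_1',b_2'\ge\alpha>0$, then
\[
  \KL(P_{a,b}\,\|\,P_{a,b'})\le\frac{24\,n\rho}{\alpha}\,\|b-b'\|^2.
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:split}(a). For the second, put
$\delta=b-b'$ and reveal $(A,B)$. Since
$\KL(\Poi(x)\|\Poi(y))=x\log(x/y)-x+y\le(x-y)^2/y$,
\[
  \KL(P_{a,b}\,\|\,P_{a,b'})\le\frac\lambda\alpha\sum_{j=1}^d
  \E\frac{(\sum_i\delta_iB_{ij})^2}{X_{1j}+X_{2j}}.
\]
Split the inner sum into $i\le2$ and $i\ge3$. As $B\le X$,
\[
  \E\frac{(\delta_1B_{1j}+\delta_2B_{2j})^2}{X_{1j}+X_{2j}}
  \le\|\delta\|^2\,\E(B_{1j}+B_{2j})=2\rho\|\delta\|^2.
\]
The terms with $i\ge3$ are independent of each other and of the denominator. By
Lemma~\ref{lem:split}(c) and $\sum_i\delta_i=0$,
\[
  \E\frac{(\sum_{i\ge3}\delta_iB_{ij})^2}{X_{1j}+X_{2j}}
  \le4\rho\sum_{i\ge3}\delta_i^2+\rho^2(\delta_1+\delta_2)^2\le4\rho\|\delta\|^2.
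\]
Each of the $d$ expectations is thus at most $12\rho\|\delta\|^2$, and
$\lambda d\le2n$.
\end{proof}

In particular, suppose that $c'$ is a permutation of $c$, and that the first two
entries of both vectors are at least $\frac14$. Then $P_{c'}=P_{c,c'}$, so
\begin{equation}\label{eq:key}
  \KL(P_c\,\|\,P_{c'})\le96\,\nu\,\|c-c'\|^2.
\end{equation}

\subsection{Lower Bound for Labeled Weights}

\begin{proposition}\label{prop:lb1}
We have $\R\gtrsim\psi$.
\end{proposition}

\begin{proof}
If $k\le5$, take the two vectors $(\frac12\pm t,\frac12\mp t,0,\dots,0)$ with
$t=1/(40\sqrt\nu)$. Their divergence is at most $\frac12$ by \eqref{eq:key}, so
Le Cam's bound gives $\R\gtrsim\nu^{-1/2}\gtrsim\psi$.

For $k\ge6$ we apply Fano's inequality block by block, in the manner of
Assouad's lemma. Fix an integer $4\le q\le k-2$, and choose
$s=\lfloor(k-2)/q\rfloor\asymp k/q$ disjoint blocks of size $q$ in
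$\{3,\dots,k\}$. Put
\[
  \beta=\min\Big\{\frac1{2s},\ \sqrt{\frac{\log q}{768\,\nu}}\Big\}.
\]
Independently in each block, give weight $\beta$ to one uniformly chosen index.
Set $c_1=c_2=(1-s\beta)/2\ge\frac14$, and set all other entries to zero. The
resulting vectors are permutations of one another.

Given $\hat c$, guess the chosen index in each block by maximizing $\hat c_i$
over that block. When the choices in the other blocks are fixed, the $q$
hypotheses have pairwise divergences at most $192\nu\beta^2\le\frac14\log q$, by
\eqref{eq:key}. Each guess is therefore wrong with probability at least
$\frac14$. A block with a wrong guess contributes at least $\beta^2/2$ to
$\|\hat c-c\|^2$. If there are $J\le s$ such blocks, then
$\|\hat c-c\|\ge\beta\sqrt{J/2}\ge\beta J/\sqrt{2s}$. Since $\E J\ge s/4$,
\begin{equation}\label{eq:blocks}
  \R^2\gtrsim s\beta^2\gtrsim\min\Big\{\frac qk,\ \frac{k\log q}{q\nu}\Big\}.
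\end{equation}
It remains to choose $q$. Let $y=k\sqrt{L/\nu}\ge k/\sqrt\nu$.
\begin{itemize}
\item If $y\le4$, take $q=4$. Then $k^2\le16\nu$, and \eqref{eq:blocks} gives
$\R^2\gtrsim k/\nu$.
\item If $4<y\le k-2$, take $q=\lceil y\rceil$. Then $q^2\ge e+k/\sqrt\nu$, so
$\log q\ge L/2$ and $\R^2\gtrsim\sqrt{L/\nu}$.
\item If $y>k-2$, take $q=k-2$. Then $\nu\lesssim L\lesssim\log q$, so
$\R^2\gtrsim1$.\qedhere
\end{itemize}
\end{proof}

\subsection{Lower Bound for Unlabeled Weights}

For $m<d$, the count $Y_j$ in \eqref{eq:aux} is the sum of a count due to $A$ and
a count due to $B$. The $d$ counts due to $A$ are i.i.d., and independent of $W$
and of the counts due to $B$. Their common law $Q_a$ has generating function
\begin{equation}\label{eq:pgf}
  \varphi_a(t)=\prod_{i=1}^k\frac1{1+\lambda a_i(1-t)}
  =\prod_{i=1}^k\frac{1-x_i}{1-x_it},
  \qquad x_i=\frac{\lambda a_i}{1+\lambda a_i}.
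\end{equation}
Write $f_a(z)=\prod_i(z-a_i)$.

\begin{lemma}\label{lem:parseval}
Let $a,a'\in\Delta_k$ satisfy $\max_ia_i\ge\max_ia_i'$, and suppose that
$f_a-f_{a'}$ is a constant $\eta$. Then
$\chi^2(Q_{a'}\|Q_a)\le e^2\eta^2(128k\lambda)^k$.
\end{lemma}

\begin{proof}
Let $x=\max_ix_i\ge\lambda/(k+\lambda)\ge\lambda/(2k)$. Expanding \eqref{eq:pgf}
gives $Q_a(y)\ge x^y\prod_i(1-x_i)\ge e^{-\lambda}x^y$. By Parseval's identity,
\[
  \chi^2(Q_{a'}\|Q_a)\le e^2\sum_{y\ge0}\big(Q_a(y)-Q_{a'}(y)\big)^2x^{-y}
  \le e^2\max_{|t|=x^{-1/2}}|\varphi_a(t)-\varphi_{a'}(t)|^2.
\]
On this circle $|x_it|\le\sqrt{x_i}<1$, so each factor in \eqref{eq:pgf} has
modulus at most $1+\sqrt{x_i}\le2$. The same holds for $a'$. Also
$|\lambda(1-t)|^2\le4\lambda^2/x\le8k\lambda$. Finally, the hypothesis says that
$1/\varphi_a-1/\varphi_{a'}=\pm\eta\lambda^k(1-t)^k$. Hence
\[
  |\varphi_a-\varphi_{a'}|^2
  =\eta^2|\lambda(1-t)|^{2k}|\varphi_a\varphi_{a'}|^2
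  \le\eta^2(8k\lambda)^k16^k.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lb2}
We have $\R_<\gtrsim_k\nu_<^{-1/2}$.
\end{proposition}

\begin{proof}
Let $\epsilon=\kappa\nu_<^{-1/2}$, where $0<\kappa\le\frac12$ will depend only on
$k$. Define $a,a'\in\Delta_k$ by
\[
  a_i=\frac1k\Big(1+\epsilon\cos\frac{2i\pi}k\Big),\qquad
  a_i'=\frac1k\Big(1+\epsilon\cos\frac{(2i+1)\pi}k\Big).
\]
The Chebyshev polynomial $\mathsf T_k$ satisfies
$\prod_{i=1}^k\big(z-\cos(\theta+2i\pi/k)\big)=2^{1-k}(\mathsf T_k(z)-\cos k\theta)$.
Taking $\theta=0$ and $\theta=\pi/k$ shows that $f_a-f_{a'}$ is a constant of
modulus $2^{2-k}(\epsilon/k)^k\le\epsilon^k$. Also,
\[
  \dist(a,a')\ge\max_ia_i-\max_ia_i'=\frac\epsilon k\Big(1-\cos\frac\pi k\Big).
\]

We pass from $P_{a,a}$ to $P_{a',a'}$ by way of $P_{a,a'}$. Lemma~\ref{lem:kl},
with $\alpha=1/(2k)$ and $\|a-a'\|^2\le4\epsilon^2/k$, gives
\[
  \KL(P_{a,a}\,\|\,P_{a,a'})\le192\,n\rho\epsilon^2\le192\kappa^2.
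\]
If $m=\infty$, then $A=0$ and $P_{a',a'}=P_{a,a'}$. If $m<d$, then data
processing, Lemma~\ref{lem:parseval} and
$\lambda\epsilon^2\le2\kappa^2d^{-1/k}$ give
\[
  \KL(P_{a',a'}\,\|\,P_{a,a'})\le d\,\chi^2(Q_{a'}\|Q_a)
  \le e^2d\,(128k\lambda\epsilon^2)^k\le e^2(256k\kappa^2)^k.
\]
For small enough $\kappa$, Pinsker's inequality and the triangle inequality give
$\TV(P_a,P_{a'})\le\frac12$. Le Cam's bound completes the proof.
\end{proof}

\section{Proofs of Upper Bounds}

We now return to model~\eqref{eq:model}, with $m$ arbitrary and $n\le d$.

\subsection{Estimation with Side Information}

\begin{lemma}\label{lem:tail}
Let $n\rho\ge1$, and put $\omega(x)=\min\{x^2,x\}$. For all $i\in[k]$ and $x>0$,
\[
  \Prob(|\tilde c_i-c_i|>x)\le2e^{-\nu\omega(x)/648}.
\]
\end{lemma}

\begin{proof}
Put $\mu=nm_0/d\ge\nu/3$. Condition throughout on $W_{i1},\dots,W_{im_0}$, and
write $S=S_i$ and $s=|S|\le m_0\le d/2$. The variables $\pi_h(S)$, $h\in[k]$,
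remain independent, with
\[
  \pi_i(S)\sim\Bet(s+m_0,d-s),\qquad \pi_h(S)\sim\Bet(s,d-s)\quad(h\ne i).
\]
Hence $\bar p:=\E p(S)=s/d+c_ig_i\le2m_0/d$. It follows that
$\tilde c_i-c_i=(T_i-n\bar p)/(ng_i)$, where $ng_i\ge\mu/3$.

If $F\sim\Bet(\alpha,M-\alpha)$ and $G\sim\Gam(M)$ are independent, then
$FG\sim\Gam(\alpha)$. For $M\ge d$ and $|u|\le d/2$, Jensen's inequality in $G$
gives
\[
  \E e^{uF}\le\E e^{uFG/M}=(1-u/M)^{-\alpha}\le\exp\big((u+u^2/d)\,\E F\big).
\]
Apply this to each $\pi_h(S)$ with $c_hu$ in place of $u$, and multiply. As
$c_h^2\le c_h$, we obtain $\E e^{up(S)}\le\exp((u+u^2/d)\bar p)$.

Given $\Pi$, the count $T_i$ is binomial with parameters $n$ and $p(S)$. For
$|\theta|\le\frac13$, take $u=n(e^\theta-1)$. Since $n\le d$, we have
$|u|\le d/2$ and $u+u^2/d\le n(\theta+3\theta^2)$. Therefore
\[
  \E e^{\theta T_i}=\E\big(1+(e^\theta-1)p(S)\big)^n\le\E e^{up(S)}
  \le\exp(\theta n\bar p+6\mu\theta^2).
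\]
Chernoff's bound with $\theta=\pm\min\{x,1\}/36$ gives
$\Prob(|T_i-n\bar p|>\mu x/3)\le2e^{-\mu\omega(x)/216}$.
\end{proof}

\begin{proposition}\label{prop:ub1}
If $n\rho\ge1$, then $\E\|\hat c^{\rm hit}-c\|^2\lesssim\psi^2$ for all
$c\in\Delta_k$.
\end{proposition}

\begin{proof}
Let $\xi=\tilde c-c$ and $v=\hat c^{\rm hit}-c$, so that $\|v\|_1\le2$ and
$\|v\|^2\le2$. Projection onto a convex set containing $c$ gives
$\|v\|^2\le\langle\xi,v\rangle$. For any $t\in[0,1]$,
\[
  \|v\|^2\le t\|v\|_1+\sum_i(|\xi_i|-t)_+|v_i|
  \le2t+\frac12\sum_i(|\xi_i|-t)_+^2+\frac12\|v\|^2.
\]
By Lemma~\ref{lem:tail}, together with $\omega(t+y)\ge t^2+\omega(y)$ and
$\nu\ge1$,
\[
  \E\|v\|^2\le4t+k\int_0^\infty4y\,e^{-\nu\omega(t+y)/648}\,dy
  \lesssim t+\frac k\nu\,e^{-\nu t^2/648}.
\]
The choice $t=0$ gives the bound $k/\nu$. The choice $t=\sqrt{648L/\nu}$ gives
the bound $\sqrt{L/\nu}$, because $e^{-L}\le\sqrt\nu/k$. If this $t$ exceeds $1$,
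the same bound follows from $\|v\|^2\le2$.
\end{proof}

\subsection{Estimation without Side Information}

Put $\sigma=(d^{k-1}/n^k)^{1/2}$, and note that $\sigma^2\ge1/d$.

\begin{lemma}\label{lem:moments}
For $r\le k\le n$, we have $\E|\hat h_r-h_r(c)|\lesssim_k\sigma$.
\end{lemma}

\begin{proof}
With $d^{(\alpha)}=d(d+1)\cdots(d+\alpha-1)$, the Dirichlet moments are
$\E\pi_{i1}^\alpha\pi_{i2}^\beta=\alpha!\,\beta!/d^{(\alpha+\beta)}$. The
multinomial theorem and $0\le h_r(c)\le1$ give, for every $r\le2k$,
\[
  \E p_1^r=r!\sum_{\alpha_1+\dots+\alpha_k=r}\ \prod_i\frac{c_i^{\alpha_i}}{d^{(\alpha_i)}}
  =\frac{r!}{d^r}\big(h_r(c)+O_k(1/d)\big).
\]
The same expansion gives $\E p_1^rp_2^r\le\E p_1^r\,\E p_2^r$, since
$d^{(\alpha+\beta)}\ge d^{(\alpha)}d^{(\beta)}$. As $\E U_r=d\,\E p_1^r$, the bias
of $\hat h_r$ is $O_k(1/d)$.

Now take two $r$-subsets of $[n]$ that share $j$ elements, and consider the
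indicators that $Z$ is constant on each. Their covariance is at most
$d\,\E p_1^{2r-j}$. Indeed, for $j\ge1$ this is the mean of their product, and for
$j=0$ the covariance is $\Var(\sum_zp_z^r)\le d\,\E p_1^{2r}$. A fraction
$O_k(n^{-j})$ of all pairs share $j$ elements, so
\[
  \Var\hat h_r\lesssim_kd^{2r-2}\sum_{j=0}^rn^{-j}d^{1-2r+j}
  =\frac1d\sum_{j=0}^r\Big(\frac dn\Big)^j\lesssim_k\sigma^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:ub2}
If $n\ge k$, then $\E\dist(\hat c^{\rm mom},c)\lesssim_k\sqrt{d^{1-1/k}/n}$ for
all $c\in\Delta_k$.
\end{proposition}

\begin{proof}
Write $\hat c=\hat c^{\rm mom}$ and $\zeta=\max_{|z|\le2}|f_{\hat c}(z)-f_c(z)|$.
Since $\sum_{r\ge0}h_r(x)z^r=\prod_i(1-x_iz)^{-1}$, the coefficients of $f_x$ are
fixed polynomials in $h_1(x),\dots,h_k(x)\in[0,1]$. By \eqref{eq:mom},
\[
  \zeta\lesssim_k\max_{r\le k}|h_r(\hat c)-h_r(c)|
  \le2\max_{r\le k}|\hat h_r-h_r(c)|,
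\]
and Lemma~\ref{lem:moments} gives $\E\zeta\lesssim_k\sigma$.

Put $\tau=2\zeta^{1/k}$. We claim that the entries of $\hat c$ and $c$ can be
matched to within $2k\tau$. This is clear if $\tau=0$ or $\tau>1$. Otherwise,
consider the union of the open discs of radius $\tau$ around $c_1,\dots,c_k$. On
its boundary, $|f_c|\ge\tau^k>|f_{\hat c}-f_c|$. By Rouch\'e's theorem, each
connected component contains equally many roots of $f_c$ and of $f_{\hat c}$.
Each component has diameter at most $2k\tau$, which proves the claim. By Jensen's
inequality, $\E\dist(\hat c,c)\lesssim_k(\E\zeta)^{1/k}\lesssim_k\sigma^{1/k}$.
\end{proof}

\begin{remark}
The fidelity bound in Proposition~1 of Ref.~\cite{manole} also follows. Suppose
that the largest entry $F$ of $c$ exceeds all others by more than $\delta$, and
let $\hat F=\max_i\hat c_i$. If $2k\tau\le\delta/2$, the matching gives
$\zeta\ge|f_{\hat c}(F)|\ge|\hat F-F|(\delta/2)^{k-1}$. Otherwise
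$\zeta\gtrsim_{k,\delta}1\ge|\hat F-F|$. Hence
$\E|\hat F-F|\lesssim_{k,\delta}\sigma$. For $n<k$ this bound is trivial.
\end{remark}

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:labeled}]
The lower bound follows from Lemma~\ref{lem:reduce} and
Proposition~\ref{prop:lb1}. The upper bound is Proposition~\ref{prop:ub1} if
$n\rho\ge1$. Otherwise $\psi=1$, and it follows from $\M\le\sqrt2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
We compare the stated rate with $\psi$. If $n\rho<1$, both are of order $1$, so
let $\nu=n\rho$. If $k\le\sqrt\nu$, then $\sqrt{k/\nu}\le\nu^{-1/4}$, and both
are of order $\sqrt{k/\nu}$. If $k>(\sqrt\nu)^{1+\gamma}$, then
$\frac\gamma{1+\gamma}\log k\le L\le3\log k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unlabeled}]
The lower bound follows from Lemma~\ref{lem:reduce} and
Proposition~\ref{prop:lb2}. If $n\ge k$, the upper bound follows from
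Proposition~\ref{prop:ub2} and $\M_<\le\M\lesssim\sqrt{k/\nu}$. If $n<k$, then
$\nu_<<k$, and it follows from $\M_<\le\sqrt2$.
\end{proof}

\end{document}
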